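# Universal Switching at the Cost of a Single Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sequential linear prediction of individual sequences, in competition with all order-$d$ linear filters that are piecewise constant in time. Published algorithms with regret of the optimal order run a number of adaptive filters that is polynomial in the data length $n$. Those that run $O(\ln n)$ filters lose a factor $\ln n$ in the regret. We show that this trade-off is not inherent. We give a deterministic algorithm that uses $O(d^2)$ amortized operations per sample, the order of one recursive least squares filter, with a constant independent of $n$ and $d$. Against $r$ switches its regret is $(1+o(1))\,((r+1)d/2+r)\ln n$ whenever $d(r+1)=n^{o(1)}$. This is minimax optimal, including the leading constant. For arbitrary exp-concave losses with bounded gradients, we obtain regret $O(d\ln n)$ on every interval, using $O(d^2)$ amortized operations and one Euclidean projection per sample.**

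***Index Terms*—Adaptive regret, complexity, exp-concave loss, least squares, prediction, switching, universal.**

## I. Introduction

When the environment of an adaptive filter changes, its past data become misleading, and it must decide how much to forget. The individual sequence approach treats this question without a statistical model of the changes. One fixes a competition class, here the filters that are piecewise constant in time, and asks for a sequential algorithm that does nearly as well as the best member on every sequence. Such algorithms have long been known, but they run many filters in parallel, one for each candidate time of the last change. We ask how much of this computation is necessary.

At each time $t=1,\ldots,n$, the algorithm chooses $w[t]\in\mathbb R^d$. A regressor $u[t]\in\mathbb R^d$ and a desired value $y[t]\in\mathbb R$ are then revealed, and a vector $w$ suffers the loss
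$$l_t(w)=\tfrac12\big(y[t]-u[t]^Tw\big)^2 .$$
The competitors use vectors $\theta$ in the Euclidean unit ball. We scale the data so that every competitor has error at most one, i.e.,
$$|y[t]|+\|u[t]\|\le 1. \tag{1}$$
The data are otherwise arbitrary. In particular, no excitation condition is placed on the regressors. For $s\le t$, define
$$\Lambda(s,t;w)=\sum_{i=s+1}^t l_i(w),\qquad H(s,t)=\sum_{i=s+1}^t u[i]u[i]^T,$$
$$R(s,t;\theta)=\sum_{i=s+1}^t l_i(w[i])-\Lambda(s,t;\theta).$$
The *interval regret* is the maximum of $R(s,t;\theta)$ over $s$, $t$ and $\|\theta\|\le1$. The *regret against $r$ switches* is the maximum of $\sum_{i=0}^rR(t_i,t_{i+1};\theta_i)$ over all partitions $0=t_0<\cdots<t_{r+1}=n$ and all $\|\theta_i\|\le1$.

We count real arithmetic operations, comparisons and elementary functions at unit cost. An algorithm has *cost $O(d^2)$* if, for every $t$, it processes the first $t$ samples in $Cd^2t$ operations. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

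Merhav [4] found the redundancy of coding piecewise stationary sources. Willems [3] and Shamir and Merhav [5] gave sequential weighting schemes that keep one state for each past time. Kozat and Singer carried this method to linear prediction [2] and to randomized selection under bounded losses [1], again with work per sample linear in $n$. For a finite pool of fixed experts, one weight per expert suffices if the switching rate is given [6]. When each segment requires a learned parameter, every starting time has its own filter, and this shortcut is unavailable.

For exp-concave losses, Hazan and Seshadhri [7] obtained interval regret $O(d\ln n)$ with $n$ copies of the online Newton step [12], and $O(d\ln^2n)$ with $O(\ln n)$ copies. The schemes in [8] and [9] interpolate between these, losing a factor $O(1/\gamma)$ with about $n^\gamma$ copies. Lu and Hazan [10] call the reduction of this overhead the main open problem of the area. They use $O(\gamma^{-1}\ln\ln n)$ copies at the price of a factor $n^\gamma/\gamma$ in the regret. A recent account is given in [11]. Without switching, regret $O(d\ln n)$ is attainable with $O(d^2)$ operations and one Euclidean projection per sample [13]. We attain this regret on every interval at the same amortized cost.

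The algorithm combines three devices.

- Old filters are merged into a new filter that retains their data with weight about $1/\ln n$. Each merge costs $O(d\ln\ln n)$ in regret, and few merges are needed.
- Between occasional updates, all old filters are represented by one filter with a fixed gain matrix. The curvature of the loss pays for the error of this representation, so the error does not accumulate.
- The inverse Hessians are maintained through a common buffer that only rarely releases a rank-one term. This makes the cost uniform in $d$.

Merging hypotheses and matching their moments are familiar heuristics in multiple-model filtering [15]. The buffer is related to the determinant-based lazy updates of [16] and to the removal of heavy directions in [17]. The analysis of a single filter follows [12] and [14], and the treatment of constraints follows [18].

Section II gives the algorithm, the theorem and its proof. Section III concludes with the limitations of the result.

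## II. Switching Algorithm

The construction extends a *short-range predictor*, designed for $N$ samples, to $n$ samples. It will be applied twice. Its parameters are integers $K\ge L\ge\max\{\ln n,L_0\}$, where $L_0$ is a sufficiently large absolute constant, and
$$\delta=\frac1{\ln L},\qquad \lambda_0=\frac d\delta,\qquad \eta=(1-3\delta)\min\Big\{1,\frac Ld\Big\},$$
$$b=K^6,\qquad \epsilon=b^{-7},\qquad N=db^{15}.$$
Time is divided into *frames* of $N$ samples, and frames into *stretches* of at most $b$ samples. The current frame is $(T,T+N]$. The short-range predictor is restarted in each frame and outputs vectors $w_0[t]$ in the unit ball. We write $\|v\|_A^2=v^TAv$.

A *filter* is a function
$$F(w)=Q(w)+\tfrac\lambda2(\|w\|^2-1),$$
where $Q$ is a convex quadratic and $\lambda>0$. Its Hessian is $A$ and its minimizer is $\mu$. It absorbs a sample by adding $l_t$ to $Q$. A *ridge step with tolerance $\xi$* multiplies $\lambda$ by $1+\xi$, and is applied only when $\|\mu\|>1+\xi$.

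We keep a *bank* of filters $F_j$. Each has a weight $\omega_j$ and a *label*, which is a past multiple of $N$. A *buffer* holds matrices $Y$ and $E$ such that, after sample $t$,
$$Y+E=\lambda_0I+H(T,t),\qquad Y\succeq\lambda_0I,\qquad 0\preceq E\prec\epsilon Y. \tag{2}$$
New samples enter $E$. To preserve (2), a rank-one matrix is occasionally *transferred* from $E$ to $Y$, by the rule in part B of the proof. Filter $j$ stores $P_j=(A_j-E)^{-1}$, which is unaffected by a sample that causes no transfer. Every bank filter has $A_j\succeq Y+E$, so
$$A_j^{-1}\preceq P_j\preceq(1+\epsilon)A_j^{-1},\qquad P_j\preceq Y^{-1}. \tag{3}$$
For sample $t$, filter $j$ is charged
$$c_j[t]=\frac{l_t(\mu_j)}{1+\|u[t]\|^2_{A_j^{-1}}}+\Big(\frac12+3\delta\Big)\|u[t]\|_{P_j}^2, \tag{4}$$
where $\mu_j$, $A_j$ and $P_j$ are the values before that sample.

**Algorithm**

**Step 1:** Set $\omega_0=1$ and $\Omega=0$, and start with an empty bank. Operations on the bank and buffer are skipped while the bank is empty.

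**Step 2:** At each time $t$:

**Step 2.1** Let $\tilde w[t]=\mu+\Gamma S$, with $\mu$, $\Gamma$ and $S$ initialized in Step 2.5. Output
$$w[t]=\frac{\omega_0w_0[t]+\Omega\tilde w[t]}{\omega_0+\Omega}.$$

**Step 2.2** Observe the sample. Multiply $\omega_0$ by $e^{\eta(l_t(w[t])-l_t(w_0[t]))}$ and $\Omega$ by $e^{\eta(l_t(w[t])-l_t(\tilde w[t]))}$. Add $(y[t]-u[t]^T\mu)u[t]$ to $S$, and insert $u[t]u[t]^T$ into the buffer. By definition, each bank filter now absorbs the sample and has its weight multiplied by $e^{\eta(l_t(w[t])-c_j[t])}$. These bank updates are deferred to Step 2.3.

**Step 2.3** End the stretch if it has $b$ samples, if a transfer has occurred, if the sum of $\|u[i]\|_M^2$ over the stretch exceeds $b^{-5}$, or if $N$ divides $t$. In that case, bring all filters and weights up to date. Apply ridge steps with tolerance $\epsilon$ until every $\|\mu_j\|\le1+\epsilon$. Then discard each filter with $R(T,t;\mu_j)<-\epsilon N$.

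**Step 2.4** If $N$ divides $t$, let $K^i$ be the largest power of $K$ dividing $t/N$.

- If $i\ge1$, group the filters with labels $s\in[t-K^iN,t)$ according to $\lfloor D(s,t)/d\rfloor$, where $D(s,t)=\ln\det(I+H(s,t)/\lambda_0)$. Replace each group by one filter carrying the group's total weight and its latest label $s$. This filter has $Q=\Lambda(s,t;\cdot)/L$, and its $\lambda\ge\lambda_0$ is chosen so that its minimizer satisfies
$$\|\mu_j\|\le1,\qquad \lambda(1-\|\mu_j\|^2)\le\lambda_0. \tag{5}$$
- Add a filter with $Q=0$, $\lambda=\lambda_0$, label $t$ and weight $\omega_0$. Set $\omega_0=0$, $Y=\lambda_0I$ and $E=0$, and recompute every $P_j$.

**Step 2.5** If a stretch or frame has ended, set $S=0$ and
$$\Omega=\sum_j\omega_j,\qquad p_j=\frac{\omega_j}\Omega,\qquad \mu=\sum_jp_j\mu_j,\qquad \nu_j=\mu_j-\mu,$$
$$\Gamma=\sum_jp_j(P_j+\eta\nu_j\nu_j^T),\qquad M=\sum_j(P_j+\eta\nu_j\nu_j^T),$$
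with sums over the bank. In all cases, add $1/n$ to $\omega_0$.

Within a stretch the individual filters are never touched. We only accumulate the coefficients of $\sum l_t$, which are common to all of them. Each filter also stores the coefficients of $\Lambda(0,s;\cdot)$ for its label $s$, for use in Step 2.4. With the parameters chosen in part G of the proof, we have the following result.

**Theorem:** *Let $n\ge16$ and $d\ge1$. Put $\chi_0=0$ and $\chi_a=1$ for $a>0$.*

*(a) There is a deterministic algorithm of cost $O(d^2)$ such that, for all data satisfying (1), all $0\le a<t\le n$ and all $\|\theta\|\le1$,*
$$R(a,t;\theta)\le\frac d2\ln(1+t-a)+\chi_a\ln n+Cd\Big(\ln d+\frac{\ln n}{\ln\ln n}\Big).$$
*Hence, if $d=n^{o(1)}$, its regret against $r$ switches is, simultaneously for all $r$, at most*
$$(1+o(1))\Big(\frac{(r+1)d}2+r\Big)\ln n .$$

*(b) Let $\mathcal K\subset\mathbb R^d$ be closed, convex and contained in a ball of radius $\rho$. Let $f_1,\ldots,f_n$ be differentiable losses with $e^{-\alpha f_t}$ concave and $\|\nabla f_t\|\le G$ on $\mathcal K$. There is a deterministic sequential algorithm with outputs $x[t]\in\mathcal K$ such that, for all $a<t$ and $\theta\in\mathcal K$,*
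$$\sum_{i=a+1}^t\big(f_i(x[i])-f_i(\theta)\big)\le C\Big(\frac1\alpha+G\rho\Big)d\ln n .$$
*It has cost $O(d^2)$, plus one gradient and one Euclidean projection per sample.*

*(c) Let $d(r+1)=n^{o(1)}$. Consider any sequential predictor of $y[t]$, possibly randomized and allowed to see $u[t]$ first. On some data satisfying (1), its expected regret against $r$ switches is at least*
$$(1-o(1))\Big(\frac{(r+1)d}2+r\Big)\ln n .$$

Parts (a) and (c) say that unlimited computation cannot improve even the leading constant. The algorithms do not use $r$ or the switching times. They do use $n$. In part (b) this can be avoided by restarting with horizons $2^{2^i}$, since their logarithms form a geometric series.

**Proof of the Theorem:** Parts A–E analyze the construction. Parts F and G prove (a) and (b), and part H proves (c). Until $L$ is converted to $\ln n$ in part G, the constants do not depend on $L_0$. Throughout, $\|\theta\|\le1$. We often use $|y[t]-u[t]^Tw|\le\max\{1,\|w\|\}$, which follows from (1).

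*A. A single filter.* Define the *gap*
$$g=F(\theta)-\min F=\tfrac12\|\theta-\mu\|_A^2 .$$
As a function of $\lambda$, the minimizer is $\mu(\lambda)=-(\nabla^2Q+\lambda I)^{-1}\nabla Q(0)$. Thus $\|\mu(\lambda)\|$ is nonincreasing, while $\lambda\|\mu(\lambda)\|$ is nondecreasing and at most $\|\nabla Q(0)\|$.

It follows that a ridge step requires $\lambda<\|\nabla Q(0)\|$, and that $\|\mu\|$ stays above one as $\lambda$ grows during the step. The derivative of $\min F$ in $\lambda$ is $(\|\mu\|^2-1)/2>0$, and $F(\theta)$ does not increase. So ridge steps do not increase the gap.

The same facts give (5). If $\|\mu(\lambda_0)\|\le1$, take $\lambda_0$. Otherwise, $O(L)$ bisections of $[\lambda_0,n]$ find $\lambda'<\lambda\le\lambda'+\lambda_0/2$ with $\|\mu(\lambda')\|>1\ge\|\mu(\lambda)\|$. Then $\|\mu(\lambda)\|\ge\lambda'/\lambda$, so $\lambda(1-\|\mu(\lambda)\|^2)\le2(\lambda-\lambda')\le\lambda_0$.

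Let $\mu[i]$ be the minimizer before sample $i$, and let $q_i=\|u[i]\|^2_{A^{-1}}$ at that moment. Absorbing the sample raises $\min F$ by $l_i(\mu[i])/(1+q_i)$. Hence, if $g_s$ and $g_t$ are the gaps at times $s$ and $t$,
$$\sum_{i=s+1}^t\frac{l_i(\mu[i])}{1+q_i}+g_t\le\Lambda(s,t;\theta)+g_s. \tag{6}$$
Suppose that $A\succeq A_*\succeq\lambda_*I$ at time $s$. Then $q_i\le q_i'\le1/\lambda_*$, where $q_i'=u[i]^T(A_*+H(s,i-1))^{-1}u[i]$. The inequality $x\le(1+x)\ln(1+x)$ and the determinant formula for a rank-one update give
$$\sum_{i=s+1}^tq_i\le\sum_{i=s+1}^tq_i'\le\Big(1+\frac1{\lambda_*}\Big)\ln\frac{\det(A_*+H(s,t))}{\det A_*}. \tag{7}$$

*B. The buffer.* We maintain the inverse of $X=\epsilon Y-E\succ0$. To insert $xuu^T$, starting with $x=1$, compute $v=X^{-1}u$. If $x\,u^Tv<1$, add $xuu^T$ to $E$ and stop. In this case $X$ remains positive definite.

Otherwise, add only $uu^T/(u^Tv)$ to $E$. Now $X$ is positive semidefinite with kernel spanned by $v$, so $Ev=\epsilon Yv$. Put $z=Yv/\|v\|_Y$ and transfer
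$$\epsilon zz^T=\frac{Evv^TE}{v^TEv}$$
from $E$ to $Y$. By the Cauchy–Schwarz inequality, $E$ remains positive semidefinite. The transfer adds $\epsilon(1+\epsilon)zz^T$ to $X$, which makes $X$ positive definite because $z^Tv\ne0$. Repeat with $x-1/(u^Tv)$ in place of $x$.

This preserves (2). Each round updates $X^{-1}$ by at most two Sherman–Morrison steps, with the positive term applied first. Each transfer multiplies $\det Y$ by $1+\epsilon\|z\|^2_{Y^{-1}}=1+\epsilon$. So a frame contains at most $CdL/\epsilon$ transfers.

*C. The total weight.* We show that $\sum_j\omega_j\le\Omega$ at all times. Equality holds at the start of a stretch. In this part, $p_j$, $\mu_j$, $\nu_j$, $A_j$ and $P_j$ denote the values at that moment, and $\mathbb E$ averages over $j$ with weights $p_j$. Put $\zeta=b^{-2}$ and
$$|v|_j^2=\|v\|_{P_j}^2+(v^T\nu_j)^2,\qquad |v|^2=\mathbb E|v|_j^2 .$$

Consider the moment just before a sample $t$ of the stretch, possibly its last. Let $H$ and $\Lambda(\cdot)$ be the sums of $u[i]u[i]^T$ and $l_i$ over the earlier samples $i$ of the stretch. With sums over the same samples, define
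$$\sigma_j=\sum_i\|u[i]\|_{P_j+\eta\nu_j\nu_j^T},\qquad \kappa_j=\sum_i|u[i]|_j .$$
The stretch has not ended, so $\sigma_j^2\le b\cdot b^{-5}$. Thus $\sigma_j\le\min\{\zeta,\kappa_j\}$. Let
$$S_j=S-H\nu_j=\sum_i(y[i]-u[i]^T\mu_j)u[i].$$
All errors are at most 2, so $\|S\|_{P_j}$, $\|S_j\|_{P_j}$ and $\eta|\nu_j^TS|$ are at most $2\sigma_j$.

The current minimizer of filter $j$ is $\mu_j'=\mu_j+(A_j+H)^{-1}S_j$. By (3), we have $0\preceq P_j-(A_j+H)^{-1}\preceq\epsilon P_j$. Also,
$$\|H\nu_j\|_{P_j}\le\sum_i\|u[i]\|_{P_j}|u[i]^T\nu_j|\le\zeta\kappa_j .$$
Since $\epsilon\le\zeta$, for every vector $v$ we obtain
$$|v^T(\mu_j'-\mu_j)|\le2\sigma_j\|v\|_{P_j},\qquad v^T(\mu_j'-\mu_j)=v^TP_jS+O(\zeta\kappa_j|v|_j). \tag{8}$$
As $P_j\preceq I$ and $\|\nu_j\|\le3$, we have $\|\mu_j'-\mu_j\|\le2\zeta$ and $\|\Gamma S\|\le8\zeta$. So all $\mu_j'$, $\tilde w[t]$ and $w[t]$ have norm at most $1+\delta$.

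The first terms of the charges (4) add up to the increase of $\min F_j$. The charges of filter $j$ in the stretch therefore total
$$\Lambda(\mu)-\nu_j^TS+\tfrac12\|\nu_j\|_H^2-\tfrac12\|S_j\|^2_{(A_j+H)^{-1}}+(\tfrac12+3\delta)\operatorname{tr}(P_jH).$$
After multiplication by $\eta$, the last three terms are $O(\sigma_j^2)$. Since $\mathbb E\nu_j=0$, the current normalized weights are
$$p_j'=p_j\big(1+\eta\nu_j^TS+O(\sigma_j^2+\mathbb E\sigma_j^2)\big). \tag{9}$$
Let $\bar w[t]=\sum_jp_j'\mu_j'$ be the exact mixture. Expand $\sum_jp_j'\,v^T(\nu_j+\mu_j'-\mu_j)$ using (8) and (9). The terms linear in $S$ give $v^T\Gamma S$, and the rest is $O(\zeta\,\mathbb E[|v|_j(\kappa_j+\mathbb E\kappa_j)])$. The Cauchy–Schwarz and Minkowski inequalities yield
$$\big|v^T(\bar w[t]-\tilde w[t])\big|\le C\zeta\,|v|\sum_i|u[i]| . \tag{10}$$

We next show that the exact mixture has a surplus that covers this error. Write $u=u[t]$ and
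$$V_t=\operatorname{Var}_{p'}(u^T\mu_j')+\sum_jp_j'\|u\|^2_{P_j}.$$
By (9), $p_j'\ge p_j/2$. Together with the first bound in (8), this gives
$$V_t\ge\tfrac14\mathbb E(u^T\nu_j)^2+(\tfrac12-2\zeta^2)\,\mathbb E\|u\|_{P_j}^2\ge\tfrac14|u|^2 .$$
Since $l_t(\mu_j')\le\frac12+2\delta$, (3) and (4) give $c_j[t]\ge l_t(\mu_j')+\delta\|u\|^2_{P_j}$.

For $|x|\le1+\delta$ we have $\eta x^2\le1-\delta$. On this range, $\psi(x)=e^{-\eta x^2/2}$ satisfies $\frac12\le\psi\le1$ and $\psi''\le-\eta\delta/2$. Using also $1-e^{-x}\ge x/2$ on $[0,1]$, we get
$$\sum_jp_j'e^{-\eta c_j[t]}\le e^{-\eta l_t(\bar w[t])}-\frac{\eta\delta}4V_t\le\exp\Big(-\eta l_t(\bar w[t])-\frac{\eta\delta}{16}|u[t]|^2\Big). \tag{11}$$
Summing (10) with $v=u[t]$ over any initial part of the stretch gives
$$\sum_t\big(l_t(\tilde w[t])-l_t(\bar w[t])\big)\le C\zeta b\sum_t|u[t]|^2\le\frac\delta{16}\sum_t|u[t]|^2 .$$
Multiplying the inequalities (11) now proves $\sum_j\omega_j\le\Omega$.

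By concavity of $\psi$, Step 2.2 does not increase $\omega_0+\Omega$. Discarding, merging and creating filters add no weight, and the increments $1/n$ total at most one. Therefore
$$\omega_0+\sum_j\omega_j\le2\quad\text{at all times.} \tag{12}$$

*D. The regret.* Suppose that the short-range predictor has interval regret at most $\Delta\le dL^2$ within a frame. We prove that
$$R(a,t;\theta)\le\frac d2\ln(1+t-a)+\chi_a\ln n+\Delta+6\delta B+C_1dL\Big(\delta+\frac{\ln L}{\ln K}\Big), \tag{13}$$
where $C_1$ is an absolute constant fixed below and $B=2\Delta+(4C_1+4)dL$. The right side of (13) is at most $B/2+6\delta B\le B$. Also $B\le3dL^2$.

We use induction on $t$ and, for fixed $t$, on $t-a$. If $R(a,t';\theta)<-B$ for some $a<t'<t$, then $R(a,t;\theta)<-B+R(t',t;\theta)\le0$, and we are done. Otherwise, the induction hypothesis gives
$$R(a,t';\theta)\ge-B,\qquad R(s,t';\theta)\ge-2B\qquad(a\le s\le t'<t). \tag{14}$$

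Let $T_0$ be the first multiple of $N$ greater than $a$. Before sample $a+1$ we have $\omega_0\ge n^{-\chi_a}$. After Step 2.2 at time $t'=\min\{t,T_0\}$, it follows that
$$\omega_0\ge n^{-\chi_a}e^{\eta(R(a,t';\theta)-\Delta)} .$$
Since $1/\eta\le(1+6\delta)(1+d/L)$, we have
$$\eta^{-1}\ln(2n^{\chi_a})\le\chi_a\ln n+C\delta dL. \tag{15}$$
If $t\le T_0$, then (13) follows from (12) and (15).

If $t>T_0$, follow the filter created at $T_0$, which has label $s_0=T_0$, through its successive merges. Consider any moment, at a time $t'\le t$ and no later than Step 2.2 of time $t$, up to which it has not been discarded. Let the merges so far occur at times $T_1<\cdots<T_k$ and produce labels $s_1\le\cdots\le s_k$. The intervals of labels used in these merges are strictly nested, with lengths of the form $K^iN\le n$. Hence $k+1\le2L/\ln K$.

The filter created at $T_0$ starts with gap at most $\lambda_0/2$. For $i\ge1$, let $\hat\mu$ be the initial minimizer of the filter created at $T_i$. By (5), (14) and the induction hypothesis, its initial gap is at most
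$$\frac{R(s_i,T_i;\hat\mu)-R(s_i,T_i;\theta)}L+\frac{\lambda_0}2\le\frac{3B}L+\frac{\lambda_0}2 .$$

Apply (3) and (7) to the filter created at $T_i$, with $A_*=\lambda_0I+H(s_i,T_i)/L$. Its sum of $\|u\|^2_{P_j}$ up to a time $t''$ is at most
$$(1+3\delta)\big[D(s_i,t'')-D(s_i,T_i)+d\ln L\big].$$
The grouping rule gives $D(s_{i-1},T_i)-D(s_i,T_i)\le d$, so these bounds telescope. Their last term satisfies $D(s_k,t')\le d\ln(1+t-a)$.

A merge never reduces the weight that we are following. Combining (6) and (12), and writing $g$ for the current gap, we obtain
$$\begin{aligned}R(a,t';\theta)+g\le{}&\frac{\ln(2n^{\chi_a})}\eta+\Delta+(k+1)\Big(\frac{3B}L+\frac{\lambda_0}2\Big)\\&+(\tfrac12+3\delta)(1+3\delta)\big[d\ln(1+t-a)+2(k+1)d\ln L\big]+1 .\end{aligned} \tag{16}$$
The final 1 covers the inexact linear solves of part E. The terms containing $B$ total at most $6B/\ln K\le6\delta B$. By (15), the right side of (16) is at most that of (13) for a constant $C_1$ that does not depend on $B$.

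It remains to show that this filter is not discarded at any time $t'<t$. By (14) and (16), $g\le2B$. Its Hessian dominates $H(T,t')$, where $T\ge T_0$ is the start of the frame, so $\|\theta-\mu_j\|^2_{H(T,t')}\le4B$. By (14) and the Cauchy–Schwarz inequality,
$$R(T,t';\mu_j)\ge R(T,t';\theta)-2\sum_{i=T+1}^{t'}|u[i]^T(\theta-\mu_j)|\ge-2B-4\sqrt{NB}.$$
Since $B/N\le3L^2b^{-15}$, this exceeds $-\epsilon N$. So the filter survives, and (16) at $t'=t$ proves (13).

*E. The cost.* The bank is empty in the first frame, so we may assume $N\le n$. Apart from the short-range predictor, it suffices to show that each frame needs $O(Nd^2)$ operations.

First we bound the number $m$ of filters. The base-$K$ digits of $T/N$ divide $[0,T)$ into at most $KL$ intervals with lengths of the form $K^iN$. An interval of length $N$ contains at most one label. A longer one was processed by Step 2.4 when it ended, so it contains at most $L+2$ labels. Hence $m\le K^4$ and $mL^2\le b$.

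Next we bound the number of stretches. Let $j$ and $j'$ be filters present when a stretch starts after time $\tau$. The midpoint of $\mu_j$ and $\mu_{j'}$ is within $\epsilon$ of the unit ball. By (13), $R(T,\tau;\cdot)$ is at most $B+2\epsilon N$ there. By the discarding rule, it is at least $-\epsilon N$ at both endpoints. Its Hessian is $-H(T,\tau)$, so
$$\|\mu_j-\mu_{j'}\|^2_{H(T,\tau)}\le8(B+3\epsilon N)\le32\epsilon N .$$
By convexity and (2), $\|\nu_j\|_Y^2\le33\epsilon N$. With (3), this gives $M\preceq m(1+33\eta\epsilon N)Y^{-1}$.

By (2) and (7), the sum of $\|u[t]\|^2_{Y^{-1}}$ over the frame is at most $CdL$, where $Y$ is taken before each sample. Since $\eta d\le L$, the sum of $\|u[t]\|_M^2$ is at most $Cb(d+\epsilon N)$. The threshold $b^{-5}$ therefore ends at most $Cb^6(d+\epsilon N)=O(N/b)$ stretches. By part B, the other stopping conditions also end $O(N/b)$ stretches.

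At the end of a stretch, the charges of a filter are determined by the increase of $\min F_j$ and by $\operatorname{tr}(P_jH)$. Here $H$ is the sum over the stretch and $P_j$ is the matrix used during it. After updating $P_j$ for any transfers, we find the new minimizer by iterating $x\leftarrow x-P_j\nabla F_j(x)$. By (3), this contracts the error by $\epsilon$ in the $A_j$-norm, so $O(L)$ iterations give error at most $n^{-4}$.

We use $F_j(x)$ in place of $\min F_j$ in the charge. This overcharges by at most $n^{-8}$ and preserves (12). We then subtract $\nabla F_j(x)^Tw$ from $Q_j(w)$, so that $x$ is the exact minimizer from then on. The same solve and correction follow each ridge step.

These corrections keep $\|\nabla Q_j(0)\|\le n+1$. By part A, $\|A_j\|=O(n)$ and a filter takes $O(L/\epsilon)$ ridge steps. Each correction changes the gap by $O(n^{-3})$, and the filters followed in part D undergo $O(n)$ corrections. Their total effect is less than the 1 allowed in (16).

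The work in a frame is now bounded as follows.

- The per-sample updates take $O(Nd^2)$ operations.
- Each of the $O(N/b)$ ends of stretches takes $O(mLd^2)=O(bd^2)$, apart from transfers and ridge steps.
- Each of the $O(dL/\epsilon)$ transfers takes $O(md^2)$.
- Each of the $O(mL/\epsilon)$ ridge steps takes $O(d^3+Ld^2)$.
- Step 2.4 takes $O(mLd^3)$.

The last three items total $O(b^8d^3)=O(Nd^2)$. So the construction adds $O(d^2)$ to the cost of the short-range predictor.

*F. Exp-concave losses.* Take any deterministic algorithm for the losses $l_t$ with $\|w[t]\|\le2$ and interval regret at most $\Delta'$ on all data satisfying (1). We convert it into an algorithm for the setting of (b) with interval regret at most $C(1/\alpha+G\rho)\Delta'$.

By translation and scaling, assume that $\mathcal K$ lies in the unit ball. Put $\beta=\frac12\min\{\alpha,1/(8G)\}$ and $\phi(z)=z-z^2/2$. By [12, Lemma 3], for all $x,\theta\in\mathcal K$,
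$$\beta\big(f_t(x)-f_t(\theta)\big)\le\phi\big(\beta\nabla f_t(x)^T(x-\theta)\big).$$
Play the projection $x[t]$ of $w[t]$ onto $\mathcal K$. Let $e$ be the unit vector along $w[t]-x[t]$, or zero if these points coincide. As in [18], put
$$v=\nabla f_t(x[t])-\min\{0,e^T\nabla f_t(x[t])\}\,e .$$
Then $\|v\|\le G$ and $v^Te\ge0$. Since $e^T(x[t]-\theta)\ge0$ for $\theta\in\mathcal K$,
$$\beta\nabla f_t(x[t])^T(x[t]-\theta)\le z:=\beta v^T(w[t]-\theta)\le\tfrac3{16}.$$
Feed the algorithm $u[t]=-\beta v/2$ and $y[t]=\frac12+u[t]^Tw[t]$. These satisfy (1), and $l_t(w[t])-l_t(\theta)=\phi(z)/4$. As $\phi$ is increasing on $(-\infty,1]$,
$$f_t(x[t])-f_t(\theta)\le\frac4\beta\big(l_t(w[t])-l_t(\theta)\big).$$
Summing over an interval proves the claim.

The losses $l_t$ themselves satisfy the assumptions of (b) on the unit ball, with $\alpha=G=1$. So outputs of norm at most 2 can always be converted to outputs in the unit ball, at a constant factor in the interval regret.

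*G. The short-range predictors.* We start with a restart scheme of the kind used in [7] and [8]. Let $J=180$ and $h=\lceil\sqrt L\rceil$, and take the horizon $dh^J\ge dL^{90}$. Run $J$ filters explicitly, applying ridge steps with tolerance 1 until $\|\mu_j\|\le2$. Filter $j$, for $0\le j<J$, is restarted with $Q=0$ and $\lambda=d$ at every multiple of $dh^j$. By part A, a filter of age $t$ has taken $O(t/d)$ ridge steps, each needing one matrix inversion. So the cost is $O(d^2)$.

Output the weighted average $w[t]$ of the minimizers. The weights start at zero and each receives $h^{-J}$ at every multiple of $d$, including time zero. At each sample they are multiplied by $e^{(l_t(w[t])-l_t(\mu_j))/4}$. The function $e^{-l_t/4}$ is concave on the ball of radius 2, so the total weight is at most $J$.

Consider an interval that begins at a restart of filter $j$ and ends by its next restart. There the algorithm loses at most $4\ln(Jh^J)$ more than that filter. By (6) and (7), the filter loses at most $d/2+4d\ln(1+h^J)$ more than $\theta$.

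Apart from its first $d$ samples at most, any interval splits into at most $Jh$ such pieces. To see this, always follow the filter of largest index that is restarting. The index never decreases, and each index is used at most $h$ times. The interval regret is therefore $O(dh\ln h)$. After the conversion in part F, it is at most $dL$.

For the first application of the construction, take $K=L=\max\{\lceil\ln n\rceil,L_0\}$, so that $N=dL^{90}$, and use this predictor. Parts C–E give an algorithm of cost $O(d^2)$ with outputs of norm at most 2 and interval regret at most $CdL$. By part F, this proves (b).

For (a), we may assume $d\le n$, since otherwise $w[t]=0$ satisfies the bound. Apply the construction a second time, with the same $L$ and with $K=\lceil e^{(\ln L)^2}\rceil$. As the short-range predictor, use the algorithm of (b) for the losses $l_t$ on the unit ball, with horizon $N=dK^{90}$. Its interval regret satisfies
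$$\Delta\le Cd\big(L_0+\ln d+(\ln L)^2\big)\le dL^2 .$$
Now $\ln L/\ln K\le\delta$ and $6\delta B\le\Delta+C\delta dL$, so (13) gives the first bound in (a). The cost is $O(d^2)$ by part E. Summing over the $r+1$ segments gives the second bound.

*H. The lower bound.* We use an information argument in the spirit of [4]. Fix $\gamma\in(0,1/4)$. Let $u[t]$ cycle through the coordinate vectors, multiplied by $\gamma$. Mark consecutive windows $W_0,\ldots,W_{2r}$ of length $\lfloor n/(2r+1)\rfloor$, and draw the following parameters independently.

- For $i=1,\ldots,r$, cut $W_{2i-1}$ into blocks of $\lceil n^\gamma\rceil$ samples. Choose the $i$th switching time uniformly among the block boundaries.
- For $i=0,\ldots,r$, choose each coordinate of $\theta_i$ uniformly from a grid of spacing $n^{\gamma-1/2}$ in the interval $(-1)^i[1/(2\sqrt d),1/\sqrt d]$.

Let $z_t=u[t]^T\theta_i$ in segment $i$. Given the parameters, draw the $y[t]\in\{\pm(1-\gamma)\}$ independently with means $z_t$. Then (1) holds and $\|\theta_i\|\le1$.

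Each coordinate of $\theta_i$ has $n^{1/2-\gamma-o(1)}$ possible values and is observed $n^{1-o(1)}$ times in $W_{2i}$. By Chebyshev's inequality, it can be recovered with probability $1-o(1)$. Each switching time has $n^{1-\gamma-o(1)}$ possible values. Since $|z_t|\ge\gamma/(2\sqrt d)$, Hoeffding's inequality and a union bound show that the signs of the block sums recover it with probability $1-o(1)$.

Let $\mathcal I$ be the mutual information between all the parameters and the data. By independence, it is at least the sum of the mutual informations of the individual parameters. Fano's inequality gives
$$\mathcal I\ge(1-o(1))\big[(r+1)d(\tfrac12-\gamma)+r(1-\gamma)\big]\ln n .$$

Let $\bar z_t$ be the conditional mean of $z_t$ given $y[1],\ldots,y[t-1]$. The expected loss of any predictor exceeds that of the true parameters by at least $\frac12\sum_t\mathbb E(z_t-\bar z_t)^2$, where $\mathbb E$ now refers to this random construction.

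For a variable on $\{\pm(1-\gamma)\}$ with mean $z\in[-\gamma,\gamma]$, the negative entropy has second derivative $1/((1-\gamma)^2-z^2)\le1/(1-2\gamma)$ in $z$. The divergence between the laws with means $z_t$ and $\bar z_t$ is thus at most $(z_t-\bar z_t)^2/(2(1-2\gamma))$. By the chain rule, the expected divergences sum to $\mathcal I$. So the expected regret is at least $(1-2\gamma)\mathcal I$, and it is at least this large on some fixed sequence. Letting $\gamma\to0$ proves (c), and completes the proof of the theorem. □

## III. Conclusion

We have shown that competing with every piecewise constant linear filter, with the minimax leading constant, requires only a constant factor more computation than running one recursive least squares filter. The same construction gives interval regret of the optimal order for exp-concave losses with bounded gradients, at cost $O(d^2)$ in every dimension.

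The result concerns asymptotic complexity. The constants are far too large for practical use, and we report no simulations. The cost is amortized and assumes exact real arithmetic. The storage is $O(d^2\ln^4n)$ numbers in part (b) and $d^2e^{O((\ln\ln n)^2)}$ in part (a). We do not know whether $O(d^2)$ storage, or $O(d^2)$ operations at every single sample, can be attained with the same regret.
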